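\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GRA}{\mathrm{GRA}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\dcap}{\mathbin{\dot{\cap}}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\suf}{\mathrm{suf}}

\title{Ordered fragments without normal forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Jaakkola's complexity bounds for the satisfiability problems of nine ordered fragments of first-order logic, among them the \textsc{Pspace}-completeness of ordered logic with equality between the last two variables. Each small model is obtained by pulling a given model back along a map between tuples.
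\end{abstract}

\section{Introduction}

In an ordered fragment of first-order logic, the arguments of an atom have to follow the order of quantification. A typical sentence is
\[\forall v_1\exists v_2\,\bigl(v_1\neq v_2\land R(v_1,v_2)\land\forall v_3\,S(v_1,v_2,v_3)\bigr).\]
To evaluate it, one walks down the tree of tuples, in which the children of $\bar a$ are the tuples $\bar ac$. The sentence cannot tell that the same element is used in two branches. Its equality atom merely singles out one child, the one which repeats the last entry.

Jaakkola \cite{J} studied what happens to the satisfiability problem when the syntax of ordered logic, or of the larger fluted logic, is slightly altered. His first result is that ordered logic with equality has models of polynomial size and is \textsc{Pspace}-complete. His main results together form Table~\ref{tab}, and this article proves the whole table.

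The upper bounds of \cite{J} pass through a normal form. A small model is then built by assigning atomic tables to tuples, first to the witnesses and afterwards to the remaining tuples. We use no normal forms or tables. We define a map $h$ from tuples over a small set to tuples of the given model, and take the preimage of every relation. For ordered logic with equality this takes one paragraph and gives a linear bound in place of a quadratic one. The decision procedure is then the evaluation of the input, with the atomic facts guessed as they are read. The three exponential model properties come from other choices of $h$, and the one-dimensional ordered logic reduces to arity three. On the side of lower bounds, one reduction gives all the \textsc{NexpTime}-hardness results and another gives all three undecidability results.

For ordered logic with swap, the construction in \cite{J} uses too small a domain (Remark~\ref{gap}). Ours repairs it. It gives models of size $2^{O(n^2)}$ for inputs of size $n$, rather than the $2^{O(n)}$ asserted in that proof, and this suffices for the table.

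The ingredients have well-known ancestors. Herzig \cite{H} decided ordered logic without equality by reading quantifiers as modalities. Yin and Pascucci \cite{YP} simplified his method and extended it to two fragments between ordered and fluted logic. Our maps combine the bounded morphisms and the selection of witnesses used in modal logic \cite{BRV}, and they are close to the bisimulations of Bednarczyk and Jaakkola \cite{BJ}. The idea that each new tuple should imitate an old one is already in \cite{J}. Depth-first search and the encoding of quantified Boolean formulas in trees go back to Ladner \cite{L}. Kings and the three cyclic layers of witnesses are due to Gr\"adel, Kolaitis and Vardi \cite{GKV}.

\section{Algebraic presentation of the logics}

We use the variable-free syntax of \cite{JK,J}. Vocabularies consist of relation symbols of positive arity, and a model $\fA$ has a non-empty domain $A$. For a tuple $\bar a$, we write $\last(\bar a)$ for its last entry, $\suf_\ell(\bar a)$ for its suffix of length $\ell$, and $s\bar a$ for the result of exchanging its last two entries. The empty tuple is $\epsilon$.

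The \textbf{terms} of $\GRA(\mathcal F)$ are built from relation symbols and the $0$-ary constants $\top,\bot$ with the operators in $\mathcal F$. In a model, a $k$-ary term holds or fails at each $k$-tuple. The operators are as follows, where $\cP$ is $k$-ary and $\cQ$ is $\ell$-ary.

\begin{center}
\begin{tabular}{llcl}
Term & Requires & Arity & Holds at $\bar a$ if and only if\\ \hline
$\neg\cP$ & & $k$ & not $\cP(\bar a)$\\
$\cP\cap\cQ$ & $\ell=k$ & $k$ & $\cP(\bar a)$ and $\cQ(\bar a)$\\
$C(\cP,\cQ)$ & $\ell=1\le k$ & $k$ & $\cP(\bar a)$ and $\cQ(\last(\bar a))$\\
$\cP\dcap\cQ$ & $\ell\le k$ & $k$ & $\cP(\bar a)$ and $\cQ(\suf_\ell(\bar a))$\\
$E\cP$ & $k\ge2$ & $k$ & $\cP(\bar a)$ and $a_{k-1}=a_k$\\
$s\cP$ & $k\ge2$ & $k$ & $\cP(s\bar a)$\\
$p\cP$ & $k\ge2$ & $k$ & $\cP(a_k,a_1,\dots,a_{k-1})$\\
$\exists\cP$ & $k\ge1$ & $k-1$ & $\cP(\bar ac)$ for some element $c$\\
$\exists_1\cP$ & $k\ge2$ & $1$ & $\cP(\bar a\bar c)$ for some tuple $\bar c$\\
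$\exists_0\cP$ & $k\ge1$ & $0$ & $\cP(\bar c)$ for some tuple $\bar c$
\end{tabular}
\end{center}

In \cite{J} the arguments of $C$ and $\dcap$ may come in either order, and an operator applied to unsuitable arities returns its argument or $\bot$. Such applications can be recognized syntactically and removed, so we disregard them. The auxiliary operator $I$ of \cite{J} is $\exists E$. We use $\cup$, $\to$ and $\forall=\neg\exists\neg$ as abbreviations. Observe that $\cap$ and $C$ are special cases of $\dcap$.

A term is \textbf{satisfiable} if it holds at some tuple of some model. Its \textbf{size} is the larger of its length and the greatest arity of a symbol in it. By prefixing projections we may assume that input terms are $0$-ary. By replacing $\exists_0$ with $\exists_0\exists_1$ where necessary, we may assume that they apply $\exists_0$ only to unary terms. Both changes increase the size at most linearly.

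\section{The fragments and their complexities}

Ordered logic is $\GRA(\neg,\cap,\exists)$ and fluted logic is $\GRA(\neg,\dcap,\exists)$. Their \textbf{one-dimensional} versions have $\exists_1,\exists_0$ in place of $\exists$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Operators & Satisfiability & Proof\\ \hline
$E,\neg,\cap,\exists_1,\exists_0$ & \textsc{NP}-complete & Theorem \ref{np}\\
$E,\neg,\cap,\exists$ & \textsc{Pspace}-complete & Theorem \ref{pspace}\\
$s,\neg,C,\cap,\exists$ & \textsc{NexpTime}-complete & Corollary \ref{nexp}\\
$E,\neg,C,\cap,\exists$ & \textsc{NexpTime}-complete & Corollary \ref{nexp}\\
$s,E,\neg,C,\cap,\exists$ & \textsc{NexpTime}-hard & Theorem \ref{hard}\\
$s,E,\neg,\dcap,\exists_1,\exists_0$ & \textsc{NexpTime}-complete & Corollary \ref{nexp1}\\
$p,\neg,\cap,\exists$ & $\Pi^0_1$-complete & Theorem \ref{undec}\\
$p,\neg,\dcap,\exists_1,\exists_0$ & $\Pi^0_1$-complete & Theorem \ref{undec}\\
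$s,\neg,\dcap,\exists$ & $\Pi^0_1$-complete & Theorem \ref{undec}\\ \hline
\end{tabular}
\caption{The results of \cite{J}.}\label{tab}
\end{table}

\begin{theorem}[Jaakkola]
For each set $\mathcal F$ of operators in Table~\ref{tab}, the satisfiability problem for $\GRA(\mathcal F)$ has the complexity stated there.
\end{theorem}

We use no result about fragments of first-order logic. We rely only on Savitch's theorem, the completeness theorem, and the hardness of the standard propositional and tiling problems.

\section{Pulling back a model}

Fix a $0$-ary term $\cT$ of size $n$ and a model $\fA\models\cT$. For tuples over $A$ of equal length, write $\bar a\sim\bar a'$ if the same subterms of $\cT$ hold at both. Subterms containing projections are included here. There are at most $2^n$ classes of each length. The class of a single element is its \textbf{colour}.

Let $B$ be a non-empty set and let $h\colon B^{\le n}\to A^{\le n}$ preserve lengths. The \textbf{pullback} of $\fA$ along $h$ is the model $\fB$ with domain $B$ and
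\[R^{\fB}=h^{-1}(R^{\fA}).\]
This defines a model whatever $h$ is. The operators $\neg$ and $\cap$ ask nothing of $h$. The others ask for the following conditions, for all tuples of suitable length.

\begin{enumerate}
\item[$(E)$] The last two entries of $h(\bar b)$ are equal if and only if those of $\bar b$ are.
\item[$(s)$] $h(s\bar b)\sim s\,h(\bar b)$.
\item[$(C)$] $h(\last(\bar b))\sim\last(h(\bar b))$.
\item[$(\dcap)$] $h(\suf_\ell(\bar b))\sim\suf_\ell(h(\bar b))$ for all $\ell\le|\bar b|$.
\item[$(\exists)$] Every $h(\bar bc)$ extends $h(\bar b)$. If a subterm $\exists\cP$ holds at $h(\bar b)$, then $\cP$ holds at some $h(\bar bc)$.
\item[$(\exists_1)$] The first entry of every $h(b\bar d)$ has the colour of $h(b)$. If a subterm $\exists_1\cP$ holds at $h(b)$, then $\cP$ holds at some $h(b\bar d)$.
\item[$(\exists_0)$] Every colour contains some $h(b)$.
\end{enumerate}

\begin{lemma}\label{pull}
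Suppose that $p$ does not occur in $\cT$ and that $h$ meets the conditions for the operators which do. Then $\fB\models\cT$.
\end{lemma}
\begin{proof}
We show by induction that a subterm holds at $\bar b$ in $\fB$ exactly when it holds at $h(\bar b)$ in $\fA$. For relation symbols this is the definition, and the steps for $\top,\bot,\neg,\cap$ are trivial. The step for $E$ is condition $(E)$. For the swap, the induction hypothesis and $(s)$ give
\[\fB\models\cP(s\bar b)\iff\fA\models\cP(h(s\bar b))\iff\fA\models\cP(s\,h(\bar b)).\]
The steps for $C$ and $\dcap$ are the same, with $\last$ or $\suf_\ell$ in place of $s$. For $\exists$ and $\exists_1$, the first half of the condition carries truth from $\fB$ to $\fA$, and the second half carries it back. Finally, by $(\exists_0)$ a unary subterm holds somewhere in $\fA$ exactly when it holds at some $h(b)$.
\end{proof}

\section{Ordered logic with equality}

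We begin with the size of models. The next theorem can be used both to shrink a model and to enlarge it.

\begin{theorem}\label{small}
Let $\cT\in\GRA(E,\neg,\cap,\exists)$ be a $0$-ary term with $q$ occurrences of $\exists$. If $\cT$ has a model with at least two elements, then it has a model on every set $B$ with $|B|\ge q+1$.
\end{theorem}
\begin{proof}
Let $\fA$ be the given model and put $h(\epsilon)=\epsilon$. Suppose that $h(\bar b)=\bar a$ has been defined. For each subterm $\exists\cP$ that holds at $\bar a$, choose a \textbf{witness}, that is, an element $x$ such that $\cP$ holds at $\bar ax$. Take a map $g\colon B\to A$ whose range contains these witnesses and which, if $\bar b\ne\epsilon$, satisfies
\[g(c)=\last(\bar a)\iff c=\last(\bar b).\]
Such a map exists: at least $q$ elements are available for the witnesses other than $\last(\bar a)$, and unused elements can be sent to any element other than $\last(\bar a)$. Put $h(\bar bc)=\bar a\,g(c)$. Then $(E)$ and $(\exists)$ hold, and Lemma~\ref{pull} applies.
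\end{proof}

\begin{lemma}\label{qbf}
Satisfiability for $\GRA(\neg,\cap,\exists)$ is \textsc{Pspace}-hard. Over unary vocabularies it is \textsc{NP}-hard.
\end{lemma}
\begin{proof}
A propositional formula $\varphi(x_1,\dots,x_m)$ is satisfiable exactly when the term $\exists\varphi(P_1,\dots,P_m)$ with unary $P_i$ is. This gives the second claim.

Given a quantified Boolean formula $Q_1x_1\cdots Q_mx_m\,\varphi$, let the $P_i$ be $m$-ary instead. Put $Y_i=\forall^{m-i}P_i$ and $N_i=\forall^{m-i}\neg P_i$, and consider
\[Q_1\cdots Q_m\,\varphi(P_1,\dots,P_m)\ \cap\ \bigcap_{i=1}^m\forall^{i-1}\bigl(\forall(Y_i\cup N_i)\cap\exists Y_i\cap\exists N_i\bigr).\]
The second conjunct says that the value of $P_i(a_1,\dots,a_m)$ depends only on $a_1,\dots,a_i$, and that after any $a_1,\dots,a_{i-1}$ either value can be obtained by choosing $a_i$. It has a model on $\{0,1\}$, where $P_i$ means $a_i=1$. In each of its models, quantifying $a_i$ amounts to quantifying $x_i$, so the first conjunct has the truth value of the given formula.
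\end{proof}

\begin{theorem}\label{pspace}
Satisfiability for $\GRA(E,\neg,\cap,\exists)$ is \textsc{Pspace}-complete. Under any fixed positive bound on the arities it is \textsc{NP}-complete.
\end{theorem}
\begin{proof}
The lower bounds are Lemma~\ref{qbf}. Let $r$ be the greatest arity in the input $\cT$. By Theorem~\ref{small} it is enough to try domains $B$ of sizes $1$ and $q+1$. The following nondeterministic procedure $\mathrm{Eval}(\bar b)$ returns the set of $|\bar b|$-ary subterms that hold at $\bar b$.
\begin{enumerate}
\item If $|\bar b|<r$, call $\mathrm{Eval}(\bar bc)$ for each $c\in B$ in turn, keeping only the union $U$ of the results.
\item Guess which $|\bar b|$-ary relation symbols hold at $\bar b$.
\item Evaluate the other $|\bar b|$-ary subterms from the inside out. For $E$, inspect $\bar b$. A subterm $\exists\cP$ holds if and only if $\cP\in U$.
\end{enumerate}
Accept if $\cT\in\mathrm{Eval}(\epsilon)$. Each tuple of length at most $r$ is visited exactly once. So the runs correspond to the models on $B$, and each run evaluates $\cT$ in its model.

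The recursion has depth $r+1$, and each level stores an element of $B$ and two sets of subterms. Savitch's theorem now gives membership in \textsc{Pspace}. For fixed $r$ there are polynomially many calls, which gives membership in \textsc{NP}.
\end{proof}

\section{Adding swap and one-dimensional intersection}

Either of the operators $s$ and $C$ lets us compare the unary properties of two elements, and this suffices for the usual encoding of an exponential grid.

A \textbf{tiling system} is a finite set $\mathbb T$ with relations $H,V\subseteq\mathbb T^2$. A tiling of a grid assigns tiles to its points so that the tiles at $(i,j),(i+1,j)$ form a pair in $H$ and those at $(i,j),(i,j+1)$ form a pair in $V$. The following problem is \textsc{NexpTime}-hard \cite[Section 6.1]{BGG}: given a tiling system and tiles $t_0,\dots,t_{m-1}$, is there a tiling of $(\mathbb Z/2^m)^2$ with $t_i$ at $(i,0)$ for all $i<m$?

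\begin{theorem}\label{hard}
Satisfiability is \textsc{NexpTime}-hard for both $\GRA(\neg,C,\cap,\exists)$ and $\GRA(s,\neg,\cap,\exists)$, already with arities at most two.
\end{theorem}
\begin{proof}
Use $2m$ unary symbols to give each element a position in the torus, and one more for each tile. Consider a sentence
\[\forall x\exists y\,\beta_H\ \land\ \forall x\exists y\,\beta_V\ \land\ \forall x\forall y\,\alpha.\]
Here $\beta_H$ and $\beta_V$ say that the position of $y$ is the right, respectively upper, neighbour of that of $x$. The formula $\alpha$ says that $x$ has exactly one tile, which respects the initial condition, that equal positions carry equal tiles, and that neighbouring positions carry matching tiles. All three are Boolean combinations of unary atoms, of polynomial size. The first two conjuncts force every position to be occupied, so the sentence is satisfiable exactly when a tiling exists.

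To make it a term, take for each unary $Q$ a fresh binary $Q'$ and add the conjunct $\forall((Q\to\forall Q')\cap(\neg Q\to\forall\neg Q'))$. Then $Q(x)$ is expressed by $Q'$, and $Q(y)$ by either $sQ'$ or $C(Q'\cup\neg Q',Q)$.
\end{proof}

We turn to small models. In the presence of $C$ and $E$, we run the proof of Theorem~\ref{small} inside each colour.

\begin{theorem}\label{EC}
A satisfiable term of $\GRA(E,\neg,C,\cap,\exists)$ of size $n$ has a model of size $2^{O(n)}$.
\end{theorem}
\begin{proof}
Given a model $\fA$, let $B\subseteq A$ contain $\min(|\pi|,n+1)$ elements of each colour $\pi$. Define $h$ as in Theorem~\ref{small}, but let each $g\colon B\to A$ be a colour-preserving injection whose range contains the witnesses and which, if $\bar b\neq\epsilon$, sends $\last(\bar b)$ to $\last(\bar a)$. This is possible, since these two elements have the same colour by induction, and at most $|B\cap\pi|$ of the required values have colour $\pi$. Condition $(\exists)$ holds as before, injectivity gives $(E)$, and preservation of colours gives $(C)$.
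\end{proof}

In the presence of $s$, the values $h(\bar bcd)$ and $h(\bar bdc)$ have to be chosen together. Three cyclic layers, as in \cite{GKV}, decide which of $c$ and $d$ gets to choose.

\begin{theorem}\label{sC}
A satisfiable term of $\GRA(s,\neg,C,\cap,\exists)$ of size $n$ has a model of size $2^{O(n^2)}$.
\end{theorem}
\begin{proof}
Let $\fA$ be a model. The \emph{profile} of a pair $(x,y)$ over a tuple $\bar a$ is the list of the $\sim$-classes of
\[x,\quad y,\quad \bar ax,\quad \bar axy,\quad \bar ayx.\]
There are at most $w=2^{5n}$ profiles over $\bar a$. Choose a representative pair for each profile that occurs, and let $W(\bar a)$ be the set of their first entries. It contains a witness for every subterm $\exists\cP$ that holds at $\bar a$.

Let $|B|=(3w)^n$. We define maps $g_{\bar b}\colon B\to A$ for $|\bar b|<n$, and put $h(\epsilon)=\epsilon$ and $h(\bar bc)=h(\bar b)\,g_{\bar b}(c)$. We maintain the following property, which implies $(\exists)$:
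\begin{equation}
g_{\bar b}\text{ takes each value in }W(h(\bar b))\text{ at least }(3w)^{n-1-|\bar b|}\text{ times.}\tag{$*$}
\end{equation}
Start with any $g_\epsilon$ satisfying $(*)$. Suppose that $g=g_{\bar b}$ is defined and $|\bar b|\le n-2$. Write $\bar a=h(\bar b)$ and $M=(3w)^{n-2-|\bar b|}$. By $(*)$ we can partition $B$ into layers $B_j$, $j\in\mathbb Z/3$, each containing at least $wM$ preimages of every element of $W(\bar a)$.

For each $c\in B_j$ and each $x\in W(\bar a\,g(c))$, let $(u,v)$ represent the profile of $(x,g(c))$ over $\bar a$. Pick $M$ elements $d\in B_{j+1}$ with $g(d)=u$, and put
\[g_{\bar bc}(d)=x,\qquad g_{\bar bd}(c)=v.\]
For a fixed $c$ there are at most $w$ values of $x$, so we can use disjoint sets of elements $d$ for them. Since $d$ always lies in the layer after that of $c$, no pair $\{c,d\}$ is then treated twice. For all untreated pairs, including those with $c=d$, put $g_{\bar bc}(d)=g(d)$. Now every $g_{\bar bc}$ satisfies $(*)$.

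For an untreated pair, $h(\bar bdc)=s\,h(\bar bcd)$. For a treated pair, the equality of profiles gives
\[h(\bar bdc)=\bar auv\sim\bar a\,x\,g(c)=s\,h(\bar bcd),\qquad h(\bar bcd)=\bar a\,g(c)\,x\sim\bar avu=s\,h(\bar bdc).\]
Thus $(s)$ holds. It also gives $x\sim u=g(d)$ and $v\sim g(c)$, so $g_{\bar bc}(d)\sim g_{\bar b}(d)$ for all $c,d\in B$. By induction $g_{\bar b}(d)\sim g_\epsilon(d)=h(d)$, which is $(C)$.
\end{proof}

\begin{corollary}\label{nexp}
Satisfiability is \textsc{NexpTime}-complete for $\GRA(E,\neg,C,\cap,\exists)$ and for $\GRA(s,\neg,C,\cap,\exists)$.
\end{corollary}
\begin{proof}
A model of size $2^{O(n^2)}$ has $2^{O(n^3)}$ tuples of length at most $n$, so it can be guessed and checked in exponential time. Hardness is Theorem~\ref{hard}.
\end{proof}

\begin{remark}\label{gap}
The proof of \cite[Theorem 6.4]{J} takes three elements for each pair of a realized $1$-type and an existential requirement. This is not enough. For $1\le i\le m$, let $X_i$ be binary and $U_i$ ternary, and require $\forall\forall(X_i\to\forall U_i)$ and $\forall\forall(\neg X_i\to\forall\neg U_i)$. At $(x,y,z)$, the terms $U_i$ and $sU_i$ then mean $X_i(x,y)$ and $X_i(x,z)$. A single requirement $\forall\forall\exists\sigma$ can therefore say that the number with bits $X_i(x,z)$ is the successor, modulo $2^m$, of the number with bits $X_i(x,y)$. Every model has at least $2^m$ elements. But there is a model with just one $1$-type, namely $\mathbb Z/2^m$ with $X_i(x,y)$ the $i$th bit of $y-x$, and from it that construction would produce three elements.
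\end{remark}

\section{One-dimensional fragments}

For one-dimensional fluted logic the map $h$ has to respect suffixes, so it grows to the left. As in \cite{J}, which follows \cite{GKV,KK}, the domain consists of copies of a few witnesses. We need no court and no separate stage that provides witnesses for it.

\begin{theorem}\label{fl}
A satisfiable term of $\GRA(s,E,\neg,\dcap,\exists_1,\exists_0)$ of size $n$ has a model of size $2^{O(n)}$.
\end{theorem}
\begin{proof}
Let $\fA$ be a model, and let $K$ be the set of its \emph{kings}, the elements that are alone in their colour. Call a tuple $a\bar c$ \emph{remote} if some entry of $\bar c$ lies outside $K\cup\{a\}$. List the subterms that begin with $\exists_1$ as $\exists_1\cP_1,\exists_1\cP_2,\dots$. For each colour $\pi$ and each $i$, choose a remote tuple $\bar t_{\pi,i}$ that starts in $\pi$ and satisfies $\cP_i$, if there is one. Let $D$ consist of the entries of these tuples and one element of each colour. Then $K\subseteq D$ and $|D|\le2^n(n^2+1)$.

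Let $B$ be the union of copies $D_{i,j}$ of $D$, for $1\le i\le n$ and $j\in\mathbb Z/3$, which share $K$ and are otherwise disjoint. Let $f\colon B\to D$ be the projection. The elements of $D_{i,j}\setminus K$ are said to lie in \emph{layer} $j$. We define $h$ by four rules.
\begin{enumerate}
\item On a tuple contained in one copy, $h$ applies $f$ to each entry.
\item Suppose that $b$ lies in layer $j$, that $f(b)\in\pi$, and that $\bar t_{\pi,i}=a\bar c$ exists. Let $\bar d$ be the copy of $\bar c$ in $D_{i,j+1}$. Put $h(b\bar d)=a\bar c$ and $h(s(b\bar d))=s(a\bar c)$.
\item Any remaining pair consists of two distinct non-kings $b,d$. Choose distinct $a\sim f(b)$ and $a'\sim f(d)$, and put $h(bd)=aa'$ and $h(db)=a'a$.
\item For any remaining longer tuple, put $h(b\bar d)=f(b)\,h(\bar d)$.
\end{enumerate}
A tuple in rule 2 meets exactly two layers, $j$ and $j+1$, because $a\bar c$ is remote. So it does not fall under rule 1, and it determines $b$ and $i$. Also, if $s(b\bar d)=b\bar d$, then $s(a\bar c)=a\bar c$. Hence $h$ is well defined.

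Each entry of $h(\bar b)$ has the colour of the projection of the corresponding entry of $\bar b$. Moreover, $h(b\bar d)$ ends with $h(\bar d)$ whenever $|\bar d|\ge2$; in rule 2 this is because $\bar d$ and $s\bar d$ lie in one copy. These two facts give $(\dcap)$, $(\exists_0)$ and the first half of $(\exists_1)$. They also reduce $(E)$ to pairs, where it holds in rules 1 and 3 by construction and in rule 2 by remoteness. The tuples covered by each rule are closed under $s$, and $h(s\bar b)=s\,h(\bar b)$ follows by induction on length.

It remains to find witnesses. Let $f(b)\in\pi$, and suppose that $\cP_i$ holds at a tuple starting with $f(b)$. If that tuple is not remote, it lies in $D$, and rule 1 applies to a copy of it starting with $b$. Otherwise $\bar t_{\pi,i}$ exists. If $b$ is a king, then $\bar t_{\pi,i}$ starts with $b$ and rule 1 applies to any copy of it. If $b$ is not a king, rule 2 supplies the witness.
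\end{proof}

\begin{corollary}\label{nexp1}
Satisfiability for $\GRA(s,E,\neg,\dcap,\exists_1,\exists_0)$ is \textsc{NexpTime}-complete.
\end{corollary}
\begin{proof}
Guess and check a model as before. Theorem~\ref{hard} gives hardness, since on arities at most two each $\exists$ is $\exists_1$ or $\exists_0$.
\end{proof}

The one-dimensional ordered logic needs no new algorithm, because it cannot tell a high arity from arity three.

\begin{theorem}\label{np}
Satisfiability for $\GRA(E,\neg,\cap,\exists_1,\exists_0)$ is \textsc{NP}-complete.
\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{qbf}. Given $\cT$, obtain $\cT'$ by declaring every symbol of arity greater than three to be ternary. Since $\exists_1$ and $\exists_0$ are strings of $\exists$, Theorem~\ref{pspace} decides the satisfiability of $\cT'$ in \textsc{NP}. For the same reason, Theorem~\ref{small} shows that each of $\cT$ and $\cT'$, if satisfiable, has a model on $\{0\}$ or on $\mathbb N$.

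Let $A$ be either of these sets. For each $k>3$ there is a bijection $A^k\to A^3$ which preserves the first entry and whether the last two entries are equal, because the corresponding classes of tuples have equal cardinalities. Use it to match the interpretations of the $k$-ary symbols with those of their ternary versions. A $k$-ary subterm of $\cT$ is built from $k$-ary symbols by $E,\neg,\cap$ alone. The bijection commutes with these operators and does not affect the result of $\exists_1$ or $\exists_0$. So $\cT$ has a model on $A$ if and only if $\cT'$ has one.
\end{proof}

\section{Undecidable fragments}

The last three logics of Table~\ref{tab} are undecidable for a common reason: each of them can forbid a triangle. For binary terms $X,Y,Z$, let $\Delta(X,Y,Z)$ be the statement
\[\neg\exists x\exists y\exists z\,\bigl(X(x,y)\land Y(y,z)\land Z(z,x)\bigr).\]

\begin{lemma}\label{tri}
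Let $X,Y,Z$ be binary terms of one of the logics $\GRA(p,\neg,\cap,\exists)$, $\GRA(p,\neg,\dcap,\exists_1,\exists_0)$ and $\GRA(s,\neg,\dcap,\exists)$. One can compute a term of that logic, with fresh symbols, which holds in some expansion of a model exactly when the model satisfies $\Delta(X,Y,Z)$.
\end{lemma}
\begin{proof}
With fresh ternary symbols $U,U'$, the terms are, respectively,
\begin{gather*}
\forall\forall(X\to\forall U)\ \cap\ \forall\forall(Y\to\forall pU')\ \cap\ \forall\forall\bigl(Z\to\neg\exists pp(U\cap U')\bigr),\\
\neg\exists_0\bigl(p\bigl(p((U\cup\neg U)\dcap Y)\dcap Z\bigr)\dcap X\bigr),\\
\forall\forall(X\to\forall U)\ \cap\ \forall\forall\bigl(sZ\to\neg\exists s(U\dcap Y)\bigr).
\end{gather*}
Recall that $p\cP$ holds at $(y,z,x)$ exactly when $\cP$ holds at $(x,y,z)$. The first term thus says that $X(x,y)$ implies $U(x,y,z)$, that $Y(y,z)$ implies $U'(x,y,z)$, and that $Z(z,x)$ excludes $(U\cap U')(x,y,z)$. The second is equivalent to $\Delta(X,Y,Z)$. The third says that $X(x,y)$ implies $U(x,y,z)$, and that $Z(z,x)$ excludes $U(x,y,z)\land Y(y,z)$. So each implies $\Delta(X,Y,Z)$. For the converse, interpret $U(x,y,z)$ as $X(x,y)$ and $U'(x,y,z)$ as $Y(y,z)$.
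\end{proof}

Deciding whether a tiling system tiles $\mathbb N^2$ is $\Pi^0_1$-complete; this is Berger's theorem, see \cite{BGG}. We place tiles on pairs of elements, as in the classical treatment of the $\forall\exists\forall$ class \cite{BGG}. In \cite{J} this encoding is used for the third logic.

\begin{theorem}\label{undec}
Satisfiability is $\Pi^0_1$-complete for each of the logics in Lemma~\ref{tri}.
\end{theorem}
\begin{proof}
Terms translate into first-order logic, which gives the upper bound. Given a tiling system, take binary symbols $S$ and $P_t$ for $t\in\mathbb T$, and require
\begin{gather*}
\forall x\exists y\,S(x,y),\qquad \forall x\forall y\bigvee_{t\in\mathbb T}P_t(x,y),\\
\Delta(S,P_{t'},P_t^{-1})\ \text{ for }(t,t')\notin H,\qquad \Delta(S,P_{t'}^{-1},P_t)\ \text{ for }(t,t')\notin V.
\end{gather*}
Each of the three logics expresses the first line directly. The converse $P^{-1}$ is $sP$ or $pP$, so Lemma~\ref{tri} handles the second line, with new symbols for each use.

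A tiling gives a model on $\mathbb N$ in which $S$ is the successor relation and $P_t$ is the set of points with tile $t$. Conversely, a model contains an infinite $S$-walk $a_0,a_1,\dots$. Place at $(i,j)$ any tile $t$ with $P_t(a_i,a_j)$. The second line rules out horizontal and vertical mismatches.
\end{proof}

\section{Conclusion}

All the small model properties behind Table~\ref{tab} follow from one induction on terms, once a suitable map between tuples is chosen. The table gives only a lower bound for $\GRA(s,E,\neg,C,\cap,\exists)$. That logic has satisfiable terms without finite models \cite{J}, so no pullback to a finite domain can handle it in general, and we do not address its decidability. We have also not tried to optimize the exponent in Theorem~\ref{sC}.

\end{document}
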